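\documentclass[10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}[1]{\mathcal{#1}}
\renewcommand{\v}[1]{\boldsymbol{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Homogeneity of Cluster Ensembles Beyond Balls: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster ensemble can have several mean partitions. Jain showed that the mean is unique if the partitions lie in a sufficiently small ball. In this contribution, we determine all sets of partitions on which every distribution has a unique mean. They are the sets that admit a labeling optimal for all pairs at once and in which every pair has a unique mean. The same sets arise when the squared distance is replaced by any power greater than one. For $\ell$ clusters, it suffices to inspect distributions on $\ell+1$ partitions, and this number is optimal. For hard partitions, three suffice. The condition can be tested in polynomial time, although uniqueness for a single sample is coNP-hard to decide. We also raise the known radius of uniqueness from $\alpha/4$ to the optimal value $\alpha/\sqrt8$, where $\alpha$ is the degree of asymmetry of the center, and give sharp conditions on individual clusters. Finally, we show that the new condition covers noisy ensembles in which no two partitions share a ball admitted by Jain's theorem.
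\end{abstract}

\tableofcontents

\section{Introduction}

Different runs of a clustering algorithm often disagree. Consensus clustering resolves the disagreement by summarizing the resulting partitions, for example by a mean partition, which minimizes the sum of squared distances to the sample \cite{Dimitriadou}. This minimizer need not be unique. Since the asymptotic theory of mean partitions is strongest under uniqueness \cite{JainAsym}, we want to know which ensembles guarantee it.

Jain \cite[Theorem 3.1]{Jain} proved uniqueness for distributions supported in an open subset of a ball that is isometric to its Euclidean counterpart. He showed that a quarter of the degree of asymmetry of the center is an admissible radius, and he named the restriction to balls as one of two limitations to be overcome. Sufficient conditions of a similar kind are known for manifolds \cite{Afsari}, unlabeled networks \cite{Kolaczyk}, and persistence diagrams \cite{Cao}.

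The closest later work is by Mixon, Needham, and Willey \cite{Mixon} on quotients by finite orthogonal groups. They call a set alignable if one choice of representatives realizes all pairwise distances. This notion also appears as congruent sections in \cite{Devilliers} and has an analogue in optimal transport \cite{Boissard}. They prove that the average of such representatives is \emph{a} mean and note that the converse fails for a fixed sample \cite[Section 3.2]{Mixon}. They also prove uniqueness for generic samples, which says nothing about hard partitions, and uniqueness of local minimizers in a ball of the same radius as Jain's \cite[Theorem 2.3, Prop.~2.7]{Mixon}. These results do not tell us which supports guarantee uniqueness.

We answer this question and obtain the following results:
\begin{enumerate}
\item \emph{Characterization of uniqueness}. Every distribution on a set of partitions has a unique mean if and only if the set is alignable and each of its pairs has a unique mean. The set may be infinite and may contain symmetric partitions. The answer is the same for a large class of loss functions.
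\item \emph{Small witnesses}. If some distribution on a set has two means, then so does one on at most $\ell+1$ of its elements. The number $\ell+1$ cannot be lowered.
\item \emph{Sharp neighborhoods}. We give three explicit conditions with optimal constants. One of them determines the largest radius in Jain's theorem for hard centers whose two smallest clusters have even total size.
\item \emph{Complexity}. The condition on the set is decidable in polynomial time, whereas uniqueness for one given sample is coNP-hard.
\end{enumerate}

Section \ref{sec:spaces} recalls the geometry of partitions and Section \ref{sec:theory} states the results. Section \ref{sec:noise} compares the old and the new condition on noisy ensembles, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Partition Spaces}\label{sec:spaces}

This section fixes the notation, which follows \cite{Jain}.

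\subsection{Partitions and Orbit Spaces}

We consider $m$ data points and $\ell$ possibly empty clusters, where $2\le\ell\le m$. The representation space is the compact convex set
\[
\S X=\{\v X\in[0,1]^{\ell\times m}:\v X^T\v 1_\ell=\v 1_m\}.
\]
Row $\v x_p$ of $\v X$ lists the memberships in cluster $p$. The group $\Pi$ of permutation matrices acts on $\S X$ by relabeling the clusters. A \emph{partition} is an orbit $X=[\v X]=\{\v{PX}:\v P\in\Pi\}$, and the elements of $X$ are its \emph{representations}. We write $\S P$ for the set of all partitions. A partition is \emph{hard} if its entries are $0$ or $1$, and \emph{rational} if they are rational.

\subsection{Intrinsic Metric}

With the Euclidean inner product and norm on matrices, $\S P$ is a compact metric space under
\[
\delta(X,Y)=\min\{\|\v X-\v Y\|:\v X\in X,\ \v Y\in Y\}.
\]
Representations attaining the minimum are in \emph{optimal position}. Equivalently, $\ip{\v X,\v Y}\ge\ip{\v X,\v{PY}}$ for all $\v P\ne\v I$. If all these inequalities are strict, the position is \emph{strictly optimal}.

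\subsection{Asymmetry and Homogeneous Balls}

For $\v Z\in Z$ let $d_p=\min_{q\ne p}\|\v z_p-\v z_q\|$. The \emph{degree of asymmetry} of $Z$ is
\[
\alpha_Z=\min_{\v P\ne\v I}\|\v Z-\v{PZ}\|=\sqrt2\,\min_p d_p ,
\]
and $Z$ is \emph{asymmetric} if $\alpha_Z>0$. The closed ball $\S B(Z,r)\subseteq\S P$ is \emph{homogeneous} if it is isometric to the closed ball $\S B(\v Z,r)\subseteq\S X$. The largest such radius is the \emph{max-hom radius} $\rho_Z$. Jain's results state that $\rho_Z\ge\alpha_Z/4$ and that means are unique on every open set of $\S P$ contained in $\S B(Z,\rho_Z)$.

\section{Homogeneity of a Set}\label{sec:theory}

This section characterizes the sets on which means are unique. Then we describe explicit neighborhoods with this property and show how to test it.

\subsection{Fr\'echet Functions}

A \emph{loss} is a strictly convex, continuously differentiable function $h:[0,\infty)\to\R$ with $h'(0)=0$. Examples are $h(t)=t^s$ for $s>1$. An \emph{$h$-mean} of a probability measure $Q$ on $\S P$ is a minimizer of the Fr\'echet function
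\[
F_Q(M)=\int_{\S P}h(\delta(X,M))\,dQ(X),\qquad M\in\S P.
\]
It exists by compactness. For $h(t)=t^2$ we simply say \emph{mean}; this is the expected partition of \cite{Jain}. A \emph{sample} is a finite tuple of partitions, with repetitions allowed. Its means are those of its empirical measure.

\subsection{Conditions of Uniqueness}

In this section, we replace containment in a ball by a condition that refers to no center and no radius.

\begin{definition}
An \emph{alignment} of $\S S\subseteq\S P$ is a map $\lambda:\S S\to\S X$ with $\lambda(X)\in X$ for all $X$. The alignments $\lambda$ and $\v P\lambda$, where $\v P\in\Pi$, are \emph{equivalent}. An alignment is \emph{exact} if any two of its values are in optimal position. A pair $\{X,Y\}$ is \emph{tied} if it has two inequivalent exact alignments. The set $\S S$ is \emph{strictly alignable} if it has an exact alignment and contains no tied pair.
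\end{definition}

Strict alignability passes to subsets. It holds if the values of some alignment are pairwise in strictly optimal position. By Lemma \ref{lem:bijection}, a pair is tied exactly when it has more than one mean. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\S S\subseteq\S P$ be a non-empty Borel set and let $h$ be a loss. The following statements are equivalent:
\begin{enumerate}
\item Every probability measure $Q$ with $Q(\S S)=1$ has a unique $h$-mean.
\item Every probability measure on at most $\ell+1$ elements of $\S S$ has a unique $h$-mean.
\item $\S S$ is strictly alignable.
\end{enumerate}
In this case, for any exact alignment $\lambda$, the $h$-mean of $Q$ is represented by the minimizer of $\v Y\mapsto\int h(\|\v Y-\lambda(X)\|)\,dQ(X)$. In particular, the mean is $[\int\lambda\,dQ]$.
\end{theorem}

Statement (3) does not involve $h$. Thus, if (1) holds for one loss, it holds for all of them. The next result shows that Jain's theorem is a special case.

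\begin{proposition}\label{prop:jain}
An open set of $\S P$ that is contained in a homogeneous ball is strictly alignable.
\end{proposition}

The implication from (3) to (1) uses the structure of partitions and fails for other finite groups. Let the diagonal sign matrices of determinant one act on $\R^3$. The unit vectors $\v e_1,\v e_2,\v e_3$ are pairwise in optimal position and no pair is tied. Yet $(1,1,1)/3$ and $(1,1,-1)/3$ represent different means of the three orbits.

Next, we ask how many partitions are needed to witness non-uniqueness.

\begin{theorem}\label{thm:helly}
The number $\ell+1$ in Theorem \ref{thm:main}
\begin{enumerate}
\item cannot be replaced by $\ell$, for any $2\le\ell\le m$ and any loss;
\item can be replaced by $3$ if $\S S$ contains an asymmetric partition or consists of hard partitions;
\item can be replaced by $2$ if $\S S$ is connected and consists of asymmetric partitions.
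\end{enumerate}
\end{theorem}

A witness could have irrational weights and then would not be a sample. This can be avoided for rational partitions, and in particular for hard ones.

\begin{theorem}\label{thm:samples}
Let $\S S$ be a set of rational partitions. Every sample from $\S S$ has a unique mean if and only if $\S S$ is strictly alignable.
\end{theorem}

Jain's theorem concludes that $Q$ and all samples from its support have unique means. For a distribution $Q$ of hard partitions, this conclusion therefore holds if and only if the support is strictly alignable.

\subsection{Sharp Neighborhoods}

This section shows how far partitions may deviate from a common center without losing uniqueness.

\begin{theorem}\label{thm:radius}
Let $\v Z$ represent an asymmetric partition $Z$. For each of the following conditions, the partitions having a representation $\v X$ that satisfies it form a strictly alignable set:
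\begin{enumerate}
\item $\|\v X-\v Z\|<\alpha_Z/\sqrt8$.
\item $\|\v x_p-\v z_p\|<\dfrac{d_p}{4\cos(\pi/(2\ell))}$ for all $p$.
\item $\|\v x_p-\v z_p\|_1+\|\v x_q-\v z_q\|_1<(m_p+m_q)/2$ for all $p\ne q$, where $Z$ is assumed to be hard with cluster sizes $m_1\le\dots\le m_\ell$.
\end{enumerate}
For every $\ell\ge2$, each assertion fails for some $m$ and $Z$ if $<$ is replaced by $\le$. Moreover, $\rho_Z\ge\alpha_Z/\sqrt8$, with equality if $Z$ is hard and $m_1+m_2$ is even.
\end{theorem}

Condition (2) gives every cluster its own tolerance. If all $d_p$ are equal, the tolerances add up to a total deviation of more than $\sqrt{\ell/2}\cdot\alpha_Z/4$.

Condition (3) admits every hard partition obtained from $Z$ by moving $t<(m_1+m_2)/4$ data points. Since $\|\v X-\v Z\|^2=2t$, the radius $\alpha_Z/4$ admits only $t\le(m_1+m_2)/16$.\footnote{The fraction $1/4$ is stated for this ball in \cite[Section 3.5.2]{Jain}, but $\alpha_Z^2=2(m_1+m_2)$ gives $1/16$.} Condition (3) also holds whenever the points gained and lost by each cluster $p$ number fewer than $m_p/2$ in total. Hence, small clusters do not limit the variation allowed in large ones.

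\subsection{Testing Homogeneity}

We now turn to computation. Given partitions $X_1,\dots,X_n$, consider the following test, whose first step is the sequential voting heuristic of \cite{Dimitriadou}:
\begin{enumerate}
\item Choose any $\v X_1\in X_1$. For $i=2,\dots,n$, choose $\v X_i\in X_i$ maximizing $\ip{\v X_i,\v X_1+\dots+\v X_{i-1}}$.
\item Accept if all pairs $\v X_i,\v X_j$ are in optimal position and no pair $\{X_i,X_j\}$ is tied.
\end{enumerate}

\begin{proposition}\label{prop:test}\
\begin{enumerate}
\item The test accepts if and only if $\{X_1,\dots,X_n\}$ is strictly alignable. For rational partitions it runs in polynomial time.
\item Deciding whether a given sample of hard partitions has a unique mean is coNP-hard, even for $\ell=2$.
\end{enumerate}
\end{proposition}

The second assertion adapts the hardness of uniqueness in quadratic $0$--$1$ programming \cite{Pardalos} and of computing means modulo sign \cite[Prop.~2.6]{Mixon}. Jain left open how to compute the homogeneity of a sample, that is, the largest fraction of it with a unique mean. Since this number is one exactly when the mean is unique, no polynomial algorithm exists unless $\mathrm P=\mathrm{NP}$.

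\section{Noisy Ensembles}\label{sec:noise}

This section shows that strict alignability is compatible with high diversity. We use a label-noise model of the kind studied in \cite{Topchy,Zhou}. Fix a hard partition with $\ell$ clusters of equal size. Each data point independently keeps its label with probability $\theta$ and otherwise receives a uniformly random label.

\begin{proposition}\label{prop:noise}
Let $\v X_1,\dots,\v X_n$ be independent random elements of $\S X$, each with independent columns and expectation $\v W$. Let $W=[\v W]$.
\begin{enumerate}
\item With probability at least $1-n^2\ell^2\exp(-\alpha_W^4/(18m))$, the $\v X_i$ are pairwise in strictly optimal position.
\item In the label-noise model, fix $\ell$ and $\theta>0$ with $(1-\theta^2)(\ell-1)>2$. There is a $c>0$ such that, for $n\le e^{cm}$ and with probability tending to one as $m\to\infty$, the sample is strictly alignable but no homogeneous ball contains two of its members.
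\end{enumerate}
\end{proposition}

For example, (2) applies to $\ell=10$ and $0<\theta\le0.88$. In this regime, Theorem \ref{thm:main} certifies uniqueness for the whole sample. The ball condition certifies it only for single partitions, whichever center is chosen.

\section{Conclusion}\label{sec:conclusion}

A set of partitions guarantees unique means precisely when it is strictly alignable. This removes the restriction to balls in \cite{Jain}, and no weaker hypothesis on the set gives uniqueness for all its distributions. The condition is determined by subsets of size $\ell+1$, can be tested efficiently, and leads to neighborhoods with optimal constants.

Two limitations remain. A particular distribution can have a unique mean even if its support is not strictly alignable, and recognizing this is hard in general. Moreover, we allow general losses but keep the Euclidean norm. Finding the corresponding characterization for other norms is a problem for further research.

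\begin{appendix}
\small

\section{Preliminaries}

This section collects the tools used in the proofs.

\subsection{Notations and Standard Facts}

For a loss $h$ put $\phi(\v V)=h(\|\v V\|)$. Since $h$ is strictly increasing and strictly convex with $h'(0)=0$, the function $\phi$ is strictly convex and continuously differentiable. Thus $\nabla\phi$ is injective. Moreover, $\nabla\phi(\v V)$ is a positive multiple of $\v V$. An average of functions $\v Y\mapsto\phi(\v Y-\v X)$ with $\v X\in\S X$ has a unique minimizer over $\R^{\ell\times m}$. It lies in $\S X$, because projection onto $\S X$ increases no distance to a point of $\S X$.

We use the following classical results.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space \cite{Kirszbraun}.
\item[(F2)] The polytope of non-negative matrices with given integer row and column sums has integer vertices. The support of a vertex, viewed as a bipartite graph, is a forest \cite[Chapter 21]{Schrijver}.
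\item[(F3)] A $1$-Lipschitz map of a compact metric space onto itself is an isometry \cite[Section 1.6]{Burago}.
\item[(F4)] If $T$ is a sum of $m$ independent variables, each ranging in an interval of length $b$, then $\Pr(T\le\mathbb ET-t)\le\exp(-2t^2/(mb^2))$ for $t\ge0$ \cite{Hoeffding}.
\end{itemize}

\subsection{Optimal Alignments}

An alignment of a tuple $(X_1,\dots,X_n)$ is a tuple $a=(\v X_1^a,\dots,\v X_n^a)$ of representations. Exactness and equivalence are defined as before. For weights $w\in[0,\infty)^n$, the cost
\[
g_a(w)=\min_{\v Y\in\S X}\sum_iw_i\,\phi(\v Y-\v X_i^a)
\]
is continuous in $w$ and depends only on the equivalence class of $a$. We call $a$ \emph{optimal at $w$} if it has least cost. For positive weights, $\v C_a$ denotes the minimizing $\v Y$. If $h(t)=t^2$, then $\v C_a$ is the weighted average and
\begin{equation}\label{eq:cost}
\Big(\sum_iw_i\Big)g_a(w)=\sum_{i<j}w_iw_j\|\v X_i^a-\v X_j^a\|^2 .
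\end{equation}
For the squared loss, surjectivity in the next lemma is \cite[Theorem 4.1]{JainMPT}. Injectivity is a form of the known principle that an atom is joined to a mean in only one optimal way \cite{Anderes,Le}.

\begin{lemma}\label{lem:bijection}
Let all $w_i$ be positive and let $F(M)=\sum_iw_ih(\delta(X_i,M))$.
\begin{enumerate}
\item The map $a\mapsto[\v C_a]$ induces a bijection from the equivalence classes of optimal alignments to the minimizers of $F$.
\item For $n=2$, an alignment is optimal if and only if it is exact.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F([\v Y])=\min_a\sum_iw_i\phi(\v Y-\v X_i^a)$. Exchanging the two minimizations shows that $\min F=\min_ag_a(w)$ and that the map is well defined and surjective.

Let $a,b$ be optimal with $[\v C_a]=[\v C_b]$. Replacing $b$ by an equivalent alignment, assume $\v C_a=\v C_b=\v C$. All $\v X_i^a$ and $\v X_i^b$ are in optimal position with $\v C$, since otherwise the cost could be lowered. Fix $i$, and obtain $a'$ from $a$ by replacing $\v X_i^a$ with $\v X_i^b$. The objective of $a'$ takes the value $\min F$ at $\v C$, so $\v C_{a'}=\v C$. The gradients of the objectives of $a$ and $a'$ both vanish at $\v C$. Subtracting them gives $\nabla\phi(\v C-\v X_i^a)=\nabla\phi(\v C-\v X_i^b)$, hence $\v X_i^a=\v X_i^b$. Thus $a=b$.

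For $n=2$, put $D=\|\v X_1^a-\v X_2^a\|$. The cost is $\min_{0\le t\le1}\big(w_1h(tD)+w_2h((1-t)D)\big)$, which is strictly increasing in $D$.
\end{proof}

\subsection{Rigidity}

The next lemma passes from pairs to arbitrary finite sets.

\begin{lemma}\label{lem:rigid}
Any two exact alignments of a finite set without tied pairs are equivalent. Consequently, if $\S A$ is finite and strictly alignable, every exact alignment of a subset extends to an exact alignment of $\S A$.
\end{lemma}

\begin{proof}
The \emph{table} of an alignment $(\v X_1,\dots,\v X_n)$ is the function
\[
N(\v r_1,\dots,\v r_n)=\#\{p:\text{row $p$ of $\v X_i$ equals $\v r_i$ for all $i$}\},
\]
where $\v r_i$ ranges over the distinct rows of $\v X_i$. Two alignments are equivalent if and only if their tables agree.

For a pair, the tables are the non-negative integer matrices whose row and column sums are the multiplicities of the rows of $\v X_1$ and $\v X_2$. Exact alignments maximize the linear function $\sum N(\v r_1,\v r_2)\ip{\v r_1,\v r_2}$. By (F2), a pair is not tied if and only if this function has a unique maximizer on the corresponding polytope. The maximizer is then a vertex, and its support is a forest.

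We use induction on $n$, the cases $n\le2$ being clear. Let $N,N'$ be the tables of two exact alignments and put $\Delta=N-N'$. By induction, summing $\Delta$ over $\v r_1$ gives zero, and so does summing over $\v r_2$. For fixed $\v r_3,\dots,\v r_n$, the matrix $\Delta(\cdot,\cdot,\v r_3,\dots,\v r_n)$ therefore has zero row and column sums. Its support lies in the forest of the pair $\{X_1,X_2\}$. A non-empty support would have a leaf, that is, a row or column with exactly one non-zero entry. This is impossible, so $\Delta=0$.

For the last assertion, restrict an exact alignment of $\S A$ to the subset and apply the permutation that carries the restriction to the given alignment.
\end{proof}

Let $\beta$ be an exact alignment of a finite strictly alignable set $\S A$. Call labels $p,q$ \emph{twins} if rows $p$ and $q$ agree in every value of $\beta$. Let $c(\S A)\le\ell$ be the number of twin classes, with $c(\emptyset)=1$. By Lemma \ref{lem:rigid}, it does not depend on $\beta$.

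\begin{lemma}\label{lem:anchor}
Let $\S A\subseteq\S S$ be finite. Suppose that $\S A\cup\{X,Y\}$ is strictly alignable and $c(\S A\cup\{X\})=c(\S A)$ for all $X,Y\in\S S$. Then $\S S$ is strictly alignable.
\end{lemma}

\begin{proof}
Clearly $\S S$ has no tied pair. Fix an exact alignment $\beta$ of $\S A$ and let $X\in\S S$. By Lemma \ref{lem:rigid}, $\beta$ has an exact extension to $\S A\cup\{X\}$. Call its value at $X$ $\lambda(X)$. The twin classes of the extension refine those of $\beta$ and are equal in number, so they coincide. Hence every permutation that fixes $\beta$ also fixes $\lambda(X)$. Any two exact extensions differ by such a permutation, so $\lambda(X)$ is unique.

For $X,Y\in\S S$, extend $\beta$ exactly to $\S A\cup\{X,Y\}$. By uniqueness, the extension takes the values $\lambda(X)$ and $\lambda(Y)$. These are therefore in optimal position.
\end{proof}

\subsection{Cycles}

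Suppose that row $p$ of $\v{PY}$ is $\v y_{\sigma(p)}$. Then
\begin{equation}\label{eq:cycles}
\ip{\v X,\v Y}-\ip{\v X,\v{PY}}=\sum_K\Gamma_K,\qquad
\Gamma_K=\sum_{p\in K}\ip{\v x_p,\v y_p-\v y_{\sigma(p)}},
\end{equation}
where $K$ runs over the cycles of $\sigma$ of length at least two.

\begin{lemma}\label{lem:cycle}
For all $\v X,\v Y,\v Z$ and every cycle $K$ of length $k\ge2$,
\[
\Gamma_K\ge\frac14\sum_{p\in K}\|\v z_p-\v z_{\sigma(p)}\|^2
-\Big(1+\cos\frac\pi k\Big)\sum_{p\in K}\big(\|\v x_p-\v z_p\|^2+\|\v y_p-\v z_p\|^2\big).
\]
\end{lemma}

\begin{proof}
Keep only the rows in $K$, so that $\v P$ is a cyclic shift. Subtract from each matrix its average row. This preserves $\Gamma_K$ and the first sum, and it does not increase the second sum. Put $\v U=\v Z-\v{PZ}$, $\v E=\v X-\v Z$, and $\v G=\v Y-\v Z$. From $\ip{\v Z,\v U}=\frac12\|\v U\|^2$ and $\ip{\v Z,\v G-\v{PG}}=-\ip{\v U,\v{PG}}$ we obtain
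\begin{align*}
\Gamma_K&=\tfrac12\|\v U\|^2+\ip{\v U,\v E-\v{PG}}+\ip{\v E,\v G-\v{PG}}\\
&=\tfrac14\|\v U\|^2+\|\tfrac12\v U+\v E-\v{PG}\|^2-\|\v E\|^2-\|\v G\|^2+\ip{\v E,(\v I+\v P)\v G}.
\end{align*}
The columns of $\v G$ are orthogonal to $\v 1_k$. On that subspace, the normal matrix $\v I+\v P$ has eigenvalues of modulus $2|\cos(\pi j/k)|\le2\cos(\pi/k)$, where $1\le j<k$. Hence the last term is at least $-\cos(\pi/k)(\|\v E\|^2+\|\v G\|^2)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Statement (1) contains (2). Parts 1--2 show that (2) implies (3), and Parts 3--5 show that (3) implies (1). Part 1 combines uniqueness with continuity, as Huckemann and Lytchak \cite{Huckemann} do to construct non-unique means on non-contractible spaces. They move an atom, whereas we vary the weights.

\step1 Suppose that every probability measure on $\{X_1,\dots,X_n\}$ has a unique $h$-mean. We show that this set is strictly alignable. By Lemma \ref{lem:bijection}, no pair is tied. For each equivalence class of alignments, consider the set of $w\in(0,\infty)^n$ at which it is optimal. These finitely many sets are relatively closed and cover $(0,\infty)^n$. By Lemma \ref{lem:bijection}(1), they are disjoint. Since $(0,\infty)^n$ is connected, one alignment $a$ is optimal at all positive weights. By continuity, it is optimal at all non-negative weights. Taking $w_i=w_j=1$ and all other weights zero, Lemma \ref{lem:bijection}(2) shows that $\v X_i^a$ and $\v X_j^a$ are in optimal position. Thus $a$ is exact.

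\step2 Assume (2). By Part 1, all subsets of $\S S$ with at most $\ell+1$ elements are strictly alignable. Among the finite strictly alignable sets $\S A\subseteq\S S$ with $c(\S A)\ge|\S A|+1$, choose one that maximizes $c(\S A)$. The empty set shows that there is a candidate. We have $|\S A|\le\ell-1$, so every $\S A\cup\{X,Y\}$ is strictly alignable. Adding $X$ cannot decrease $c$. If it increased $c$, then $\S A\cup\{X\}$ would be a better candidate. Now Lemma \ref{lem:anchor} gives (3).

\step3 Assume (3) and let $\lambda$ be exact. First consider the squared loss and a probability measure with positive weights $w_i$ on distinct $X_1,\dots,X_n\in\S S$. As in \cite[Theorem 3.9]{Mixon}, $\lambda$ minimizes every term of \eqref{eq:cost}. Hence the optimal alignments are precisely the exact ones. By Lemmas \ref{lem:rigid} and \ref{lem:bijection}, the only mean is represented by $\v C=\sum_iw_i\lambda(X_i)$. The minimum value is $\sum_iw_i\|\v C-\lambda(X_i)\|^2$.

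\step4 Now let $h$ and $Q$ be arbitrary. The map $\lambda$ preserves distances and is therefore measurable. Let $\v C\in\S X$ be the unique minimizer over $\R^{\ell\times m}$ of
\[
G(\v Y)=\int_{\S S}\phi(\v Y-\lambda(X))\,dQ(X).
\]
Let $M=[\v M]$ be any $h$-mean. For $X\in\S S$ choose $\xi(X)\in X$ in optimal position with $\v M$. Since
\[
\|\lambda(X)-\lambda(Y)\|=\delta(X,Y)\le\|\xi(X)-\xi(Y)\|,
\]
the map $\xi(X)\mapsto\lambda(X)$ is $1$-Lipschitz. Extend it by (F1) and let $\v N$ be the image of $\v M$. Then $\|\v N-\lambda(X)\|\le\delta(M,X)$ for all $X\in\S S$. Consequently,
\[
F_Q(M)\le F_Q([\v C])\le G(\v C)\le G(\v N)\le F_Q(M).
\]
Equality holds throughout. Thus $\v N=\v C$, and $\|\v C-\lambda(X)\|=\delta(M,X)$ for all $X$ in a set $\S S'\subseteq\S S$ of full measure.

\step5 We have $\v 0=\nabla G(\v C)=\int_{\S S'}\nabla\phi(\v C-\lambda(X))\,dQ(X)$. In finite dimension, the expectation of a bounded random vector is a convex combination of finitely many of its values. Since $\nabla\phi(\v V)$ is a positive multiple of $\v V$, it follows that $\v C=\sum_iw_i\lambda(X_i)$ for finitely many distinct $X_i\in\S S'$ and positive $w_i$ with sum one. By Part 4,
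\[
\sum_iw_i\delta(M,X_i)^2=\sum_iw_i\|\v C-\lambda(X_i)\|^2 .
\]
By Part 3, only $[\v C]$ attains this value. Hence $M=[\v C]$. \qed

\subsection{Proof of Prop.~\ref{prop:jain}}

\step1 Let $\psi:\S B(Z,r)\to\S B(\v Z,r)$ be a bijective isometry. The orbit map $\v X\mapsto[\v X]$ is $1$-Lipschitz and maps $\S B(\v Z,r)$ onto $\S B(Z,r)$. Its composition with $\psi$ is an isometry by (F3). Hence the orbit map is itself an isometry between these balls, and its inverse $\lambda$ is an exact alignment.

\step2 Let $X\ne Y$ lie in the open set. Put $\v X=\lambda(X)$, $\v Y=\lambda(Y)$, and $D=\delta(X,Y)$. Every exact alignment of the pair is equivalent to one of the form $(\v X,\v Y')$. For small $t>0$, the partition $X_t=[(1-t)\v X+t\v Y']$ lies in the open set. Then $\lambda(X_t)$ is within $tD$ of $\v X$ and within $(1-t)D$ of $\v Y$, so it equals $(1-t)\v X+t\v Y$. Thus some $\v P_t\in\Pi$ satisfies
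\[
\v P_t\big((1-t)\v X+t\v Y'\big)=(1-t)\v X+t\v Y .
\]
Since $\Pi$ is finite, the same $\v P$ occurs for two values of $t$. This gives $\v{PX}=\v X$ and $\v{PY}'=\v Y$, so the pair is not tied. \qed

\subsection{Proof of Theorem \ref{thm:helly}}

\step1 Let $\v v_0,\dots,\v v_\ell\in\R^m$ be the vertices of a regular simplex centered at the origin. They are pairwise linearly independent and have negative inner products. For small $\varepsilon>0$, the matrices
\[
\v X_i^p=\tfrac1\ell\v 1_\ell\v 1_m^T+\varepsilon\big(\v e_p-\tfrac1\ell\v 1_\ell\big)\v v_i^T,\qquad p=1,\dots,\ell,
\]
are the representations of a partition $X_i$, and $X_0,\dots,X_\ell$ are distinct. We have
\[
\ip{\v X_i^p,\v X_j^q}=m/\ell+\varepsilon^2\ip{\v v_i,\v v_j}\big(\ip{\v e_p,\v e_q}-1/\ell\big).
\]
For $i\ne j$, optimal position thus means $p\ne q$. So exact alignments correspond to injective maps $i\mapsto p$, and any two such maps on the same domain are equivalent. Any $\ell$ of the partitions are therefore strictly alignable, but all $\ell+1$ are not. Theorem \ref{thm:main} gives the first assertion.

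\step2 For the second assertion, we may assume by Theorem \ref{thm:main} that all subsets of size at most three are strictly alignable. If $A\in\S S$ is asymmetric, then $c(\{A\})=\ell$ and Lemma \ref{lem:anchor} applies to $\S A=\{A\}$.

If all partitions are hard, choose $A\in\S S$ with the most non-empty clusters. Distinct twins of $\v A\in A$ are zero rows. Let $\v X\in X\in\S S$ be in optimal position with $\v A$, and suppose that $\v a_p=\v 0\ne\v x_p$. By the choice of $A$, some $q$ has $\v x_q=\v 0\ne\v a_q$. Swapping rows $p$ and $q$ of $\v X$ changes $\ip{\v A,\v X}$ by $\ip{\v a_q,\v x_p}\ge0$ and so preserves optimal position. It also increases the number of common zero rows. Then $\{A,X\}$ is tied, a contradiction. Hence $\v X$ vanishes on the zero rows of $\v A$. This gives $c(\{A,X\})=c(\{A\})$, and Lemma \ref{lem:anchor} applies again.

\step3 For the third assertion, assume that no pair is tied. As all partitions in $\S S$ are asymmetric, optimal position among their representations is strictly optimal. Consider the set of triples in $\S S^3$ that have an exact alignment. It contains the diagonal. It is closed by compactness of $\S X$, and open because strict inequalities persist under small perturbations. Since $\S S^3$ is connected, it contains all triples. Part 2 completes the proof. \qed

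\subsection{Proof of Theorem \ref{thm:samples}}

One direction follows from Theorem \ref{thm:main}. Conversely, suppose that all samples have unique means. Then no pair is tied. By Theorem \ref{thm:main}, it suffices to find an exact alignment of each finite subset $\{X_1,\dots,X_n\}$.

Let $a$ be optimal at a positive rational $w$, and vary one coordinate $w_i=t$. For every alignment, the right side of \eqref{eq:cost} is affine in $t$ with rational coefficients. So the $t>0$ at which $a$ is optimal form an interval. Suppose it has an endpoint in $(0,\infty)$. That endpoint is rational, and both $a$ and an alignment with a different affine function are optimal there. By Lemma \ref{lem:bijection}, a sample with multiplicities proportional to these weights has two means. This is excluded, so $a$ is optimal for all $t>0$.

Changing one coordinate at a time shows that $a$ is optimal at all positive rational weights, and by continuity at all non-negative weights. Weights supported on two indices show that $a$ is exact. \qed

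\subsection{Proof of Theorem \ref{thm:radius}}

Parts 1--3 show that $\Gamma_K>0$ for every cycle $K$ whenever $\v X$ and $\v Y$ both satisfy the respective condition. By \eqref{eq:cycles}, they are then in strictly optimal position. With $\le$ in the conditions, the same estimates give $\Gamma_K\ge0$ and hence optimal position. Parts 4--6 prove the remaining assertions.

\step1 Under condition (1), Lemma \ref{lem:cycle} gives
\[
\Gamma_K>\frac{\alpha_Z^2}{8}\Big(k-2-2\cos\frac\pi k\Big).
\]
The bracket vanishes for $k=2,3$ and is positive for $k\ge4$.

\step2 We have $1+\cos(\pi/k)=2\cos^2(\pi/(2k))\le2\cos^2(\pi/(2\ell))$. Under condition (2), the subtracted term in Lemma \ref{lem:cycle} is therefore less than $\frac14\sum_{p\in K}d_p^2$. The first term is at least this large.

\step3 For $\v x,\v y\in[0,1]^m$ put $D(\v x,\v y)=\sum_j(x_j+y_j-2x_jy_j)$. All partial derivatives lie in $[-1,1]$, so $D$ is $1$-Lipschitz in each argument for $\|\cdot\|_1$. Moreover, $D(\v z_p,\v z_p)=0$ and $D(\v z_p,\v z_q)=m_p+m_q$ for $p\ne q$. With $e_p=\|\v x_p-\v z_p\|_1$ and $f_p=\|\v y_p-\v z_p\|_1$, we get
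\[
2\Gamma_K=\sum_{p\in K}\big(D(\v x_p,\v y_{\sigma(p)})-D(\v x_p,\v y_p)\big)\ge2\sum_{p\in K}(m_p-e_p-f_p).
\]
Summing condition (3) over the pairs $(p,\sigma(p))$ gives $\sum_Ke_p<\frac12\sum_Km_p$, and likewise for $f_p$. Hence $\Gamma_K>0$.

\step4 By the non-strict form of Part 1, the orbit map is an isometry on $\S B(\v Z,\alpha_Z/\sqrt8)$. Thus $\rho_Z\ge\alpha_Z/\sqrt8$.

Let $Z$ be hard with $m_1+m_2$ even. Split the union of clusters $1$ and $2$ into halves $J$ and $J'$. Obtain $\v X$ from $\v Z$ by giving each point of $J$ membership $1/2$ in both clusters. Obtain $\v Y$ in the same way from $J'$. Both partitions are asymmetric, and
\[
\|\v X-\v Z\|^2=\|\v Y-\v Z\|^2=(m_1+m_2)/4=\alpha_Z^2/8 .
\]
So $\v X,\v Y$ are in optimal position. Since $\ip{\v x_1-\v x_2,\v y_1-\v y_2}=0$, they remain so after swapping the first two rows of $\v Y$. The pair is tied. By Prop.~\ref{prop:jain}, no ball of larger radius at $Z$ is homogeneous.

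\step5 Identify a two-dimensional subspace of $\R^m$ with $\mathbb C$. Put $\beta=\pi/(2\ell)$, $\omega=e^{4\mathrm i\beta}$, and $\v c=\v 1_m/\ell$. For small $\varepsilon>0$, the rows
\[
\v z_p=\v c+\varepsilon\omega^p,\qquad
\v x_p=\v c+\varepsilon\cos\beta\,e^{-\mathrm i\beta}\omega^p,\qquad
\v y_p=\v c+\varepsilon\cos\beta\,e^{\mathrm i\beta}\omega^p
\]
define asymmetric partitions. We have $d_p=2\varepsilon\sin2\beta$ and $\|\v x_p-\v z_p\|=\|\v y_p-\v z_p\|=\varepsilon\sin\beta=d_p/(4\cos\beta)$. Both $\v y_p$ and $\v y_{p-1}$ are nearest rows of $\v Y$ to $\v x_p$, with indices modulo $\ell$. Hence $\v Y$ and its cyclic shift are both in optimal position with $\v X$, and the pair is tied.

\step6 Let $Z$ be hard with $m_1+m_2=4t$ for an integer $t\ge1$. Choose disjoint sets $J,J'$ of $t$ points each from the union of clusters $1$ and $2$. Obtain $\v X$ by moving each point of $J$ to the other of these two clusters, and obtain $\v Y$ likewise from $J'$. Both partitions are asymmetric and satisfy (3) with $\le$. Since $\ip{\v x_1-\v x_2,\v y_1-\v y_2}=m_1+m_2-4t=0$, they are tied. \qed

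\subsection{Proof of Prop.~\ref{prop:test}}

\step1 Acceptance implies strict alignability by definition. Conversely, let the set be strictly alignable and suppose that $(\v X_1,\dots,\v X_{i-1})$ is exact. By Lemma \ref{lem:rigid}, some representation of $X_i$ maximizes the inner products with all of these matrices simultaneously. Then every maximizer of their sum does so. By induction, the test accepts.

Choosing $\v X_i$ and checking optimal position are linear assignment problems. By the proof of Lemma \ref{lem:rigid}, a pair is not tied if and only if a linear program in at most $\ell^2$ variables has a unique solution. This is decided by minimizing and maximizing each variable over the optimal face.

\step2 For hardness, let $G$ be a graph and $1\le k\le|V(G)|$. Form $G'$ from two copies of $G$ and $k$ isolated vertices by adding all edges between these three pieces. Then $G'$ has a unique maximum independent set if and only if $G$ has no independent set of size $k$. The latter problem is coNP-complete.

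Let $1,\dots,n$ be the vertices of $G'$. Its maximum independent sets correspond to the maximizers of $\sum_iy_i-2\sum_{ij\in E(G')}y_iy_j$ over $\{0,1\}^n$, because removing an endpoint of a selected edge increases this function. Substitute $y_i=(1+s_0s_i)/2$ with $s\in\{\pm1\}^{n+1}$. Up to an additive constant, twice the function becomes $\sum_{0\le i<j\le n}a_{ij}s_is_j$ with integers $|a_{ij}|\le n$.

\step3 Let $L$ be the least power of two exceeding $n$, and let $\v u_0,\dots,\v u_n\in\{\pm1\}^L$ be distinct rows of the Sylvester--Hadamard matrix. We build vectors $\v v_0,\dots,\v v_n$ by concatenating blocks. For each $i<j$ we use $|a_{ij}|$ blocks, in which $\v v_j$ receives $\operatorname{sign}(a_{ij})\v u_i$ and every other $\v v_r$ receives $\v u_r$. The total length $m$ is polynomial in $n$, and $\ip{\v v_i,\v v_j}=La_{ij}$.

Let $X_i$ be the hard partition with rows $(\v 1_m\pm\v v_i)/2$. Alignments of this sample correspond to sign vectors $s$, equivalence identifies $s$ with $-s$, and $\|\v X_i-\v X_j\|^2=m-La_{ij}s_is_j$. By \eqref{eq:cost} and Lemma \ref{lem:bijection}, the means are in bijection with the maximum independent sets of $G'$. \qed

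\subsection{Proof of Prop.~\ref{prop:noise}}

\step1 For two of the random matrices, say $\v X$ and $\v Y$, and for $p\ne q$, put
\[
T_{pq}=\ip{\v x_p,\v y_p}+\ip{\v x_q,\v y_q}-2\ip{\v x_p,\v y_q}.
\]
This is a sum of $m$ independent terms in $[-2,1]$, with expectation $\|\v w_p-\v w_q\|^2\ge\alpha_W^2/2$. By (F4), $\Pr(T_{pq}\le0)\le\exp(-\alpha_W^4/(18m))$. Since $2\Gamma_K=\sum_{p\in K}T_{p\sigma(p)}$, a union bound proves the first assertion.

\step2 Let $\S B(Z,r)$ be homogeneous, so that the orbit map is injective on $\S B(\v Z,r)$ by the proof of Prop.~\ref{prop:jain}. Let $\v P$ swap two closest rows of $\v Z$. The matrix $(\v Z+\v{PZ})/2$ is fixed by $\v P$ and has distance $\alpha_Z/2$ from $\v Z$. Each of its neighborhoods in $\S X$ contains two different matrices $\v X$ and $\v{PX}$. Hence $r\le\alpha_Z/2$.

The two shortest rows of $\v Z$ have a non-negative inner product, and their squared norms sum to at most $2m/\ell$. So $\alpha_Z^2\le4m/\ell$. Every homogeneous ball therefore has squared diameter at most $4m/\ell$.

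\step3 In the label-noise model, $\alpha_W^2=4\theta^2m/\ell$. For $i\ne j$, the variable $\|\v X_i-\v X_j\|^2$ is a sum of $m$ independent terms in $\{0,2\}$. Its expectation $2m(1-\theta^2)(\ell-1)/\ell$ exceeds $4m/\ell$ by a fixed multiple of $m$. By Part 1 and (F4), there are constants $C,c'>0$ such that, with probability at least $1-Cn^2e^{-c'm}$, all pairs are in strictly optimal position and have squared distance greater than $4m/\ell$. Part 2 gives the second assertion with $c=c'/3$. \qed

\end{appendix}

\end{document}
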